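# THE RULE COST OF BOUNDED CONSEQUENTS IN FUZZY SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**—The output of an additive fuzzy system may stay in $[-1,1]$ although its consequents do not. We determine how many rules it costs to bring the consequents into that range. For Gaussian systems with $m$ rules and consequents in $[-\Lambda,\Lambda]$, and for a uniform tolerance $\varepsilon$, the worst-case cost is $m^{d+o(1)}$. The exponent $d$ is an integer: the least degree of a rational Bézier function that solves a scalar approximation problem. For small $\varepsilon$ it is of order $(\Lambda-\Lambda^{-1})/\varepsilon$. The upper bound is explicit. The lower bound uses only $m^{o(1)}$ inputs, and it holds against arbitrary membership functions and arbitrary rule weights. When the original consequents may grow with $m$, as in fuzzy rule-based sieves, the cost can exceed $\exp(cm^{1/26})$.

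**Index terms**—fuzzy systems, bounded consequents, rule complexity, sieve estimation, rational approximation, nonnegative rank

## I. INTRODUCTION AND MOTIVE

Additive fuzzy systems are universal approximators (Kosko [10], Wang and Mendel [20]), provided that the number of rules is unrestricted (Klement et al. [9]). Landajo [12] turned this property into consistent estimators by fitting Gaussian systems subject to known bounds on the regression surface and its derivatives. Remark 2 of that paper discusses how to impose such bounds on the rules themselves. It treats the output constraint $\sup_x|g(x)|\le B$ as equivalent to the constraint $\max_j|\beta_j|\le B$ on the consequents.

One implication is immediate, since the output is an average of the consequents. The other fails. Two Gaussian rules with centers $\pm1$, common width $\sigma$ and consequents $\pm\Lambda$ give $g(x)=\Lambda\tanh(x/\sigma^2)$. For any $\Lambda>1$, this function is bounded by 1 on $[-1,1]$ when $\sigma$ is large. By analytic continuation, no Gaussian system with consequents in $[-1,1]$ coincides with it there. The consistency theorems of [12] do not use the equivalence, but its failure raises a question: *how many rules does it take to make the two constraints approximately equivalent?*

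There are three reasons to ask. *First*, a box constraint on the consequents is easy to enforce, whereas an output constraint involves every point of the input space. *Secondly*, a rule whose conclusion is an impossible output value is hard to read as a statement about the modeled system (see Hüllermeier [7] on the interpretability of fitted rule bases). *Finally*, the answer measures how much of the economy of a fuzzy system can come from cancellation between rules. Work on rule pruning (e.g., Wu [21]) seeks smaller systems for given data, and we know of no study of this worst-case cost.

We find the exact exponent of the cost. A simple construction replaces the given rules by their $d$-fold conjunctions, for a degree $d$ determined by a problem in one real variable. Our main theorem shows that no construction has a smaller exponent, even if it discards the given rules and uses membership functions of any shape.

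Section II explains the construction and reviews the closest earlier work. Section III states the results, each followed by comments. Section IV lists what remains open. All proofs are in the Appendix.

## II. CONSEQUENT BOUNDS AND SAMPLING FROM A RULE BASE

### A. Rule Bases as Coins

Suppose that $|\beta_j|\le\Lambda$. At an input $x$, draw a rule with probability proportional to its firing strength, and then draw a random sign with mean $\beta_j/\Lambda$. This produces a coin with mean $t=g(x)/\Lambda$. A system with consequents in $[-1,1]$ and the same output would produce a coin with mean $\Lambda t$.

Turning one coin into another is the Bernoulli factory problem of Keane and O'Brien [8]. Huber [6] found the optimal order of the expected number of tosses for linear targets. Mossel and Peres [15] studied procedures that toss a block of fixed length and may reject it and start again. These procedures give the rational functions used below.

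Rejection is free in a fuzzy system, because defuzzification renormalizes the firing strengths. A block of $d$ tosses corresponds to a conjunction of $d$ rules. Lower bounds for coins do not settle our problem, however, since the designer of the new system knows $g$ completely and need not sample from it.

### B. Lower Bounds for Sums of Nonnegative Products

If the inputs are split into two groups, a system with bounded consequents is described by a ratio of two matrices of small nonnegative rank. Exponential advantages of subtraction are known for exact representation by mixtures (e.g., Loconte et al. [13]). Those bounds do not cover approximation by ratios.

The closest results are the lifting theorems of Göös et al. [2] and Kothari et al. [11]. They reduce questions about nonnegative products to questions about functions of few Boolean variables, with a constant-factor loss in the logarithm of the size. The theorem in [2] for ratios also charges for small denominators. A fuzzy system pays no such charge, since its rule weights are free. Communication models without that charge are considered in [3].

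We therefore need three things beyond those theorems: no restriction on the weights, no loss in the exponent, and a hard function that is bounded on a whole solid cube. We obtain the first by matrix scaling (Sinkhorn [18]). For the second we use the partition method of Göös, Pitassi and Watson [4], with a small spread parameter as in Lovett et al. [14]. For the third we use random parities, familiar from the lower bounds of Grigoriev [5] and Schoenebeck [17]. We show that they imitate independent biased coins over almost the entire range of their average. Our last theorem uses instead Aaronson's Forrelation form [1], with a variant of his argument that short conjunctions cannot detect it.

## III. MAIN RESULTS

### A. Heuristics and Definitions

We take $B=1$ and $X=[-1,1]^N$, and write $\|\cdot\|$ for the sup-norm on $X$. Logarithms are natural.

**Definition 1 (Product and Gaussian Systems):** A *product system* with $m$ rules is a function
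$$g(x)=\frac{\sum_{j=1}^m\beta_j\varphi_j(x)}{\sum_{j=1}^m\varphi_j(x)},\qquad \varphi_j(x)=\prod_{i=1}^N\varphi_{ij}(x_i),$$
where the $\varphi_{ij}$ are arbitrary nonnegative functions and the denominator is positive on $X$. It is *Gaussian* if
$$\varphi_{ij}(x_i)=a_{ij}\exp\big(-(x_i-\mu_{ij})^2/2\sigma_{ij}^2\big),\qquad a_{ij}\ge0.$$

For fixed positive constants $c_1,c_2,c_3$, the class $A_m$ of [12] consists of the Gaussian systems with at most $m$ rules and
$$|\beta_j|\le c_1m,\qquad |\mu_{ij}|\le c_2m,\qquad c_3/m\le\sigma_{ij}\le c_3m.$$
The conditions placed on the $a_{ij}$ in [12] can always be met by rescaling the rule weights and distributing each weight equally over the inputs.

**Definition 2 (Rule Cost):** $K(g;\Gamma,\varepsilon)$ is the least number of rules of a Gaussian system $h$ with consequents in $[-\Gamma,\Gamma]$ and $\|h-g\|\le\varepsilon$. The number $K^*(g;\Gamma,\varepsilon)$ is defined in the same way with product systems, so $K^*\le K$.

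The case $\Gamma=1$ is the question of Section I. Allowing $\Gamma>1$ shows what can be gained by leaving a margin. The following is assumed in Theorems 1–3.

**Assumption 1 (Bounds and Tolerance):** $1\le\Gamma<\Lambda$ and $0<\varepsilon<1$.

**Definition 3 (Conversion Degree):** Let $\mathcal R_r(\Gamma)$ be the set of rational Bézier functions
$$R(t)=\frac{\sum_{i=0}^r\gamma_iw_i(1+t)^i(1-t)^{r-i}}{\sum_{i=0}^rw_i(1+t)^i(1-t)^{r-i}},\qquad |\gamma_i|\le\Gamma,\quad w_i\ge0,\quad\sum_iw_i>0.$$
Put
$$e_r=\min_{R\in\mathcal R_r(\Gamma)}\ \max_{|t|\le1/\Lambda}|R(t)-\Lambda t|,\qquad d=d(\Lambda,\Gamma,\varepsilon)=\min\{r:e_r\le\varepsilon\}.$$

The first minimum exists by compactness, after normalizing $\sum_i w_i=1$. Multiplying numerator and denominator by $(1+t)+(1-t)$ shows that $e_{r+1}\le e_r$. Since $e_0=1$, we have $d\ge1$. Theorem 3 shows that $d$ is finite.

### B. Conversion by Conjunctions of Rules

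**Theorem 1:** Under Assumption 1, let $g$ be a Gaussian system with $m$ rules, any number of inputs, consequents in $[-\Lambda,\Lambda]$ and $\|g\|\le1$. Then
$$K(g;\Gamma,\varepsilon)\le\binom{m+d-1}{d}.$$

*Comments on Theorem 1*

The new system is $R(g/\Lambda)$ for an optimal $R\in\mathcal R_d(\Gamma)$. Each new antecedent is a conjunction of $d$ old ones, with repetition allowed. In each input, the new centers lie between the old ones, and the smallest width decreases by a factor of at most $\sqrt d$.

### C. Optimality of the Exponent

**Theorem 2:** Under Assumption 1, let $\eta>0$. For every sufficiently large $m$ there is a system $g\in A_m$, with at most $m^\eta$ inputs, consequents $\pm\Lambda$ and $\|g\|\le1$, such that
$$K^*(g;\Gamma,\varepsilon)\ge m^{d-\eta}.$$
Consequently, if $K_m$ is the largest value of $K(g;\Gamma,\varepsilon)$ over the systems of Theorem 1, then
$$\lim_{m\to\infty}\frac{\log K_m}{\log m}=d(\Lambda,\Gamma,\varepsilon).$$
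The same limit holds for $K^*$.

*Comments on Theorem 2*

The exponent is an integer-valued step function of the tolerance, with jumps at the numbers $e_r$. Membership functions that are compactly supported, multimodal or discontinuous do not lower it. Neither do extreme rule weights.

**Remark 1 (Derivative Bounds):** The sieve of [12] also bounds the first partial derivatives. After a dilation of the input cube, the systems of Theorems 2 and 4 still belong to $A_m$ and have all partial derivatives bounded by 1. This is checked at the end of the Appendix. Such a system is therefore a member of the $m$th sieve set. Yet, if the system of Theorem 2 is the regression surface, every fitted system with consequents in $[-\Gamma,\Gamma]$ and fewer than $m^{d-\eta}$ rules has uniform error above $\varepsilon$, at every sample size.

### D. Size of the Exponent

**Theorem 3:** Under Assumption 1:

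a) $d=1$ if and only if $\varepsilon\ge1-\Gamma/\Lambda$.

b) In all cases,
$$\frac{(1-\varepsilon)(\Lambda-1)}{\Gamma}\le d\le\left\lceil\frac{\Lambda-\Lambda^{-1}}{\varepsilon}\right\rceil.$$

c) If $\Gamma=1$ and $\varepsilon\le1/2$, then $d\ge(\Lambda-\Lambda^{-1})/(8\varepsilon)$.

*Comments on Theorem 3*

Multiplying all consequents by $\Gamma/\Lambda$ costs no rules and gives error at most $1-\Gamma/\Lambda$. By part a), any fixed improvement on this guarantee costs at least $m^{2-o(1)}$ rules. Part c) shows how quickly the cost rises. If the consequents may be twice the output bound, restoring that bound with tolerance $0.01$ has an exponent between 19 and 150.

### E. Consequents That Grow with the Number of Rules

In $A_m$ the consequent bound increases with $m$. The cost is then no longer polynomial.

**Theorem 4:** For each $\Gamma\ge1$ there is $c>0$ such that, for every sufficiently large $m$, an explicit system $g\in A_m$ with at most $m$ inputs and $\|g\|\le1$ satisfies
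$$K^*(g;\Gamma,1/10)\ge\exp(cm^{1/26}).$$

**Remark 2:** Theorems 1 and 3, applied with $\Lambda=c_1m$, give $K(g;\Gamma,1/10)\le\exp(O(m))$ for every $g\in A_m$ with $\|g\|\le1$.

## IV. CONCLUDING REMARKS AND FURTHER RESEARCH

Bounding the output and bounding the consequents lead to the same uniform closure, but to very different numbers of rules. For fixed bounds and tolerance, the worst-case cost has exponent exactly $d(\Lambda,\Gamma,\varepsilon)$, and forming conjunctions of the existing rules attains it.

Three questions are not settled here. Our hard systems have a slowly growing number of inputs, and the exponent for a fixed number of inputs may be smaller. Our lower bounds concern the sup-norm, which is the norm of the consistency theorems in [12], and the cost in mean square may be different. Finally, there is a gap between Theorem 4 and Remark 2, and we do not claim that $1/26$ is optimal.

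## REFERENCES

[1] S. Aaronson, "BQP and the polynomial hierarchy," in *Proc. 42nd ACM Symposium on Theory of Computing*, pp. 141-150, 2010.

[2] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM Journal on Computing*, vol. 45, no. 5, pp. 1835-1869, 2016.

[3] M. Göös, T. Pitassi, and T. Watson, "The landscape of communication complexity classes," *Computational Complexity*, vol. 27, pp. 245-304, 2018.

[4] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," *SIAM Journal on Computing*, vol. 49, no. 4, 2020.

[5] D. Grigoriev, "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity," *Theoretical Computer Science*, vol. 259, pp. 613-622, 2001.

[6] M. Huber, "Nearly optimal Bernoulli factories for linear functions," *Combinatorics, Probability and Computing*, vol. 25, no. 4, pp. 577-591, 2016.

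[7] E. Hüllermeier, "From knowledge-based to data-driven modeling of fuzzy rule-based systems: A critical reflection," arXiv:1712.00646, 2017.

[8] M. S. Keane and G. L. O'Brien, "A Bernoulli factory," *ACM Transactions on Modeling and Computer Simulation*, vol. 4, no. 2, pp. 213-219, 1994.

[9] E. P. Klement, L. T. Kóczy, and B. Moser, "Are fuzzy systems universal approximators?" *International Journal of General Systems*, vol. 28, pp. 259-282, 1999.

[10] B. Kosko, "Fuzzy systems as universal approximators," *IEEE Transactions on Computers*, vol. 43, no. 11, pp. 1329-1333, 1994.

[11] P. K. Kothari, R. Meka, and P. Raghavendra, "Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs," in *Proc. 49th ACM Symposium on Theory of Computing*, 2017.

[12] M. Landajo, "Nonparametric learning capabilities of fuzzy systems," manuscript, University of Oviedo.

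[13] L. Loconte et al., "Subtractive mixture models via squaring: Representation and learning," in *Proc. International Conference on Learning Representations*, 2024.

[14] S. Lovett, R. Meka, I. Mertz, T. Pitassi, and J. Zhang, "Lifting with sunflowers," in *Proc. 13th Innovations in Theoretical Computer Science Conference*, 2022.

[15] E. Mossel and Y. Peres, "New coins from old: Computing with unknown bias," *Combinatorica*, vol. 25, no. 6, pp. 707-724, 2005.

[16] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] G. Schoenebeck, "Linear level Lasserre lower bounds for certain k-CSPs," in *Proc. 49th IEEE Symposium on Foundations of Computer Science*, pp. 593-602, 2008.

[18] R. Sinkhorn, "Diagonal equivalence to matrices with prescribed row and column sums," *American Mathematical Monthly*, vol. 74, pp. 402-405, 1967.

[19] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publications Mathématiques de l'IHÉS*, vol. 81, pp. 73-205, 1995.

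[20] L. X. Wang and J. M. Mendel, "Fuzzy basis functions, universal approximation, and orthogonal least-squares learning," *IEEE Transactions on Neural Networks*, vol. 3, no. 5, pp. 807-814, 1992.

[21] D. Wu, "MBGD-RDA training and rule pruning for concise TSK fuzzy regression models," arXiv:2003.00608, 2020.

## APPENDIX: MATHEMATICAL PROOFS

Five lemmas prepare the lower bounds. Lemmas A.1–A.3 turn a small product system into functions of few Boolean variables. Lemma A.4 turns a Boolean polynomial into a Gaussian system. Lemma A.5 supplies the polynomial for Theorem 2.

Write $[n]=\{1,\dots,n\}$ and $\chi_S(z)=\prod_{i\in S}z_i$. Unless otherwise stated, $E$ is the uniform average, and $\hat b(S)=E[b\chi_S]$. A function on $\{\pm1\}^n$ is *$s$-conical* if it is a sum of nonnegative functions, each depending on at most $s$ coordinates.

Let $u\in[M]^n$ (the addresses) and $v\in\{\pm1\}^{n\times M}$ (the tables) be independent and uniform. Define $z=z(u,v)$ by $z_i=v_{i,u_i}$. Then $z$ is uniform on $\{\pm1\}^n$.

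Besides Chernoff's bounds, we use two published inequalities.

*Hypercontractivity* [16, Chapter 9]: for a real function $b$ on a Boolean cube and $0\le\varrho\le1$,
$$\sum_S\varrho^{|S|}\hat b(S)^2\le\big(E|b|^{1+\varrho}\big)^{2/(1+\varrho)}.$$

*Convex concentration* [19]: if $\Psi$ is convex and 1-Lipschitz on Euclidean space and $z$ is a uniform sign vector, then $P(|\Psi(z)-E\Psi|\ge r)\le Ce^{-cr^2}$, with absolute constants $C,c>0$.

**Lemma A.1:** Let $a_j(u)$ and $b_j(v)$, $j\in[K]$, be positive functions. There are positive functions $a'_j(u)$ and $b'_j(v)$ such that $a'_jb'_j/(a_jb_j)$ does not depend on $j$, and
$$\sum_ja'_j=1,\qquad\sum_jb'_j=1,\qquad Ea'_j=1/K.$$

**Proof of Lemma A.1:**

Consider
$$\Phi(\lambda)=E\log\sum_je^{\lambda_j}a_j-\frac1K\sum_j\lambda_j.$$
It is unchanged when a constant is added to every $\lambda_j$. On the hyperplane $\sum_j\lambda_j=0$ it is at least $\max_j\lambda_j$ minus a constant, so it has a global minimizer $\lambda$. Put
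$$a'_j=\frac{e^{\lambda_j}a_j}{\sum_le^{\lambda_l}a_l},\qquad b'_j=\frac{e^{-\lambda_j}b_j}{\sum_le^{-\lambda_l}b_l}.$$
The equation $\nabla\Phi(\lambda)=0$ says that $Ea'_j=1/K$. The other properties are immediate. ∎

**Lemma A.2:** Let $0<\delta\le1$, $L\ge1$, $Q=36Ln^2/\delta^2$ and $M\ge4Q$. If $a(u)$ and $b(v)$ take values in $[0,1]$, then for each integer $s\ge0$ there is an $s$-conical $q$ such that, for every $z$,
$$\big|E[ab\mid z]-q(z)\big|\le\delta q(z)+2e^{-L}+4(2Q/M)^{s+1}Eb.$$

**Proof of Lemma A.2:**

*Step 1: a Fourier bound.* Let $0\le b'\le1$ and $\bar b=\max(Eb',e^{-L})$. For $\varrho=1/L$ we have $\bar b^{1/(1+\varrho)}\le\bar b^{1-\varrho}\le e\bar b$. Hypercontractivity therefore gives
$$\Big(\sum_{|S|=r}\widehat{b'}(S)^2\Big)^{1/2}\le eL^{r/2}(Eb'+e^{-L}).\tag{1}$$

*Step 2: a partition of the addresses.* Write $\alpha(U)=E[a1_U]$ and start with $U=[M]^n$. While $\alpha(U)>0$, choose a maximal set $I\subset[n]$ for which some $w\in[M]^I$ satisfies
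$$\alpha(U\cap\{u_I=w\})\ge Q^{-|I|}\alpha(U).$$
The empty set qualifies, so such an $I$ exists. Remove the piece $V=U\cap\{u_I=w\}$ from $U$ and repeat. The procedure stops, and $a$ vanishes on what is left.

By maximality, for every nonempty $S\subset[n]\setminus I$ and every $w'\in[M]^S$,
$$\alpha(V\cap\{u_S=w'\})\le Q^{-|S|}\alpha(V).\tag{2}$$
Since $a\le1$, we also have $\alpha(U)\le Q^{|I|}\alpha(V)\le(Q/M)^{|I|}$. All pieces with $|I|=r$ lie in the set $U$ from which the first of them was removed. Hence
$$\sum_{V:\,|I|=r}\alpha(V)\le(Q/M)^r.\tag{3}$$

*Step 3: one piece.* Fix $V$ and $\zeta\in\{\pm1\}^n$. Let $b^\zeta=b\cdot1\{v_{i,w_i}=\zeta_i\text{ for all }i\in I\}$. Expanding the indicator of the remaining coordinates of $z$ gives
$$E[a1_Vb\mid z=\zeta]=2^{|I|}\sum_{S\subset[n]\setminus I}\chi_S(\zeta)\,E[a1_Vb^\zeta\chi_S(z)].$$
The term $S=\emptyset$ is $q_V(\zeta)=2^{|I|}\alpha(V)Eb^\zeta$. It is nonnegative and depends only on $\zeta_I$. For $S\ne\emptyset$,
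$$E[a1_Vb^\zeta\chi_S(z)]=\sum_{w'\in[M]^S}\alpha(V\cap\{u_S=w'\})\ \widehat{b^\zeta}\big(\{(i,w'_i):i\in S\}\big).$$
By Cauchy–Schwarz, (1) and (2), its absolute value is at most $e\,\alpha(V)(L/Q)^{|S|/2}(Eb^\zeta+e^{-L})$. Moreover,
$$e\big[(1+\sqrt{L/Q})^n-1\big]\le e(e^{\delta/6}-1)\le\delta.$$
Summing over $S$ yields
$$\big|E[a1_Vb\mid z=\zeta]-q_V(\zeta)\big|\le\delta q_V(\zeta)+2^{|I|}\alpha(V)e^{-L}.\tag{4}$$

*Step 4: summation.* Let $q$ be the sum of the $q_V$ with $|I|\le s$. By (3) and $2Q/M\le1/2$, the last terms of (4) add up to at most $2e^{-L}$ over all pieces. The quantities $(1+\delta)q_V$ with $|I|>s$ add up to at most
$$2Eb\sum_{r>s}(2Q/M)^r\le4(2Q/M)^{s+1}Eb.$$
This proves the lemma. ∎

**Lemma A.3:** Let $f:\{\pm1\}^n\to[-1,1]$ and $\varepsilon'\le1$. Suppose that $a_j,b_j\ge0$, $|\gamma_j|\le\Gamma$, and that for all $(u,v)$ the denominator below is positive and
$$\left|\frac{\sum_{j=1}^K\gamma_ja_j(u)b_j(v)}{\sum_{j=1}^Ka_j(u)b_j(v)}-f(z(u,v))\right|<\varepsilon'.\tag{5}$$
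For $\delta,\delta_0\in(0,1/3]$, put $L=\log(4K^2/\delta_0)$ and $Q=36Ln^2/\delta^2$. Assume that
$$M\ge4Q,\qquad K\le(\delta_0/8)(M/2Q)^{s+1}.\tag{6}$$
Then there are $s$-conical functions $q_j$ whose sum $q$ satisfies $Eq\ge1/2$ and, at every $z$,
$$\Big|\sum_j(\gamma_j-f)q_j\Big|\le\varepsilon'q+(\Gamma+2)(\delta q+\delta_0).\tag{7}$$

**Proof of Lemma A.3:**

The domain is finite and (5) is strict. We may therefore make all $a_j,b_j$ positive by adding a small constant, and then normalize them by Lemma A.1.

Let $H_j(z)=K\,E[a_jb_j\mid z]$. The normalization gives $E\sum_jH_j=1$. Clearing the denominator in (5) and conditioning on $z$ gives
$$\Big|\sum_j(\gamma_j-f)H_j\Big|\le\varepsilon'\sum_jH_j.$$
Let $q_j$ be $K$ times the function that Lemma A.2 assigns to $(a_j,b_j)$. Since $\sum_jEb_j=1$,
$$\sum_j|H_j-q_j|\le\delta q+2K^2e^{-L}+4K(2Q/M)^{s+1}\le\delta q+\delta_0.$$
These two inequalities imply (7). Averaging the second gives $1\le(1+\delta)Eq+\delta_0$, so $Eq\ge1/2$. ∎

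**Lemma A.4:** For each $\theta\in(0,1)$ there is $J\ge1$ with the following property. Let $M\ge2$ and
$$f=\frac\Lambda T\sum_{l=1}^T\kappa_l\chi_{C_l},\qquad\kappa_l=\pm1,\quad C_l\subset[n],\quad|C_l|\le k,$$
regarded as a multilinear polynomial. There is a Gaussian system $g$ with $n(M+1)$ inputs, at most $T(JM)^k$ rules, consequents $\pm\Lambda$, centers in $[-2,2]$ and widths in $[1/(JM),1]$, such that on $X$
$$g=f(\tilde z)/D,\qquad\tilde z(x)\in[-1,1]^n,\qquad(1-\theta)^k\le D(x)\le1.$$
There are also points $x(u,v)\in X$, each coordinate of which depends only on $u$ or only on $v$, at which $|\tilde z_i-z_i(u,v)|\le\theta$ for all $i$.

**Proof of Lemma A.4:**

Let $p_1,\dots,p_M$ be the midpoints of the $M$ equal subintervals of $[-1,1]$. For a large integer $\ell$, set $\sigma=1/(\ell M)$. At each point of the lattice $(\sigma/\ell)\mathbb Z$ in $[-1-1/M,1+1/M]$, center a normal density with standard deviation $\sigma$ and multiply it by $\sigma/\ell$. Assign each lattice point to a nearest midpoint. Let $\psi_a$ be the sum of the terms assigned to $p_a$; there are at most $4\ell^2+1$ of them.

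As $\ell\to\infty$, the Riemann sum over the full lattice tends to 1. The contribution of lattice points at distance at least $\ell\sigma=1/M$ from the argument tends to 0. Both limits are uniform in the argument and in $M$. Thus we can fix $\ell$, depending only on $\theta$, and multiply by a constant close to 1, so that
$$1-\theta/4\le\sum_a\psi_a\le1\ \text{ on }[-1,1],\qquad\psi_a(p_a)\ge1-\theta/4.$$
The same construction with two subintervals gives functions $\omega_-,\omega_+$, with midpoints $-1/2$ and $1/2$.

Use inputs $x_i$ and $x_{ia}$, for $i\in[n]$ and $a\in[M]$. Define
$$Z_i^\pm=\sum_a\psi_a(x_i)\omega_\pm(x_{ia}),\qquad\tilde z_i=Z_i^+-Z_i^-,\qquad D=\frac1T\sum_l\prod_{i\in C_l}(Z_i^++Z_i^-).$$
Then $1-\theta/2\le Z_i^++Z_i^-\le1$, which gives the bounds on $\tilde z$ and $D$. Let $x(u,v)$ have coordinates $x_i=p_{u_i}$ and $x_{ia}=v_{ia}/2$. There $Z_i^{z_i}\ge1-\theta/2$, so $|\tilde z_i-z_i|\le\theta$.

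Expand $D$ into products of Gaussians in distinct inputs. There are at most $T(JM)^k$ terms, with $J=2(4\ell^2+1)^2$. The expansion of $f(\tilde z)$ has the same terms, multiplied by $\pm\Lambda$. Finally, multiply every term by $\exp(-|x|^2/2)$. The ratio is unchanged, and each rule now has a Gaussian factor in every input, with centers and widths as stated. ∎

At the points $x(u,v)$, every rule of a product system has the form $a_j(u)b_j(v)$. This is how Lemma A.3 will be applied.

**Lemma A.5:** Fix an integer $d\ge1$, numbers $0<\tau_0<\tau_1<1$, and $\vartheta,\delta\in(0,1)$. For every sufficiently large $n$, with $s=\lfloor(1-\vartheta)d\sqrt n\rfloor$, there are signed parities $\xi_l=\kappa_l\chi_{C_l}$, $l\in[T]$, with $|C_l|\le(1+\vartheta)\sqrt n$, whose average $\bar\xi$ has the following properties.

a) $|\bar\xi(z)|\le\tau_1$ for every $z\in\{\pm1\}^n$.

b) There are a finite $\delta$-dense subset $G$ of $[-\tau_0,\tau_0]$ and functions $W_t\ge0$, $t\in G$, with $W_t=0$ outside $\{\bar\xi=t\}$. For each $s$-conical $q$ there is a polynomial
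$$P_q(t)=\sum_{i=0}^{d-1}w_i(1+t)^i(1-t)^{d-1-i},\qquad w_i\ge0,\quad\sum_iw_i=Eq,$$
such that $|E[W_tq]-P_q(t)|\le\delta Eq$ for all $t\in G$.

**Proof of Lemma A.5:**

*Step 1: the random choice.* Let
$$\mathcal I(t)=\tfrac12\big[(1+t)\log(1+t)+(1-t)\log(1-t)\big].$$
Choose $\alpha$ with $\alpha\mathcal I(\tau_0)<\log2<\alpha\mathcal I(\tau_1)$, and put $T=\lfloor\alpha n\rfloor$. Choose the signs $\kappa_l$ uniformly, and put each index into each $C_l$ with probability $p=n^{-1/2}$, all independently. Each property established in Steps 1–3 has probability tending to 1.

For fixed $z$, the $\xi_l(z)$ are independent fair signs. Hence a) fails with probability at most $2^{n+1}e^{-T\mathcal I(\tau_1)}\to0$. Binomial tail bounds also give, for all $l\ne l'$,
$$\big||C_l|-\sqrt n\big|\le\tfrac\vartheta2\sqrt n,\qquad|C_l\cap C_{l'}|\le n^{1/4}.\tag{8}$$

*Step 2: products of a moderate number of parities.* For $F\subset[T]$, let $\partial F$ be the symmetric difference of the sets $C_l$, $l\in F$. Writing $\xi_F$ and $\kappa_F$ for products over $F$, we have $\xi_F=\kappa_F\chi_{\partial F}$. If $|F|=r$, the indices belong to $\partial F$ independently, with probability
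$$p_r=\tfrac12\big(1-(1-2p)^r\big)\ge\tfrac13\min(rp,1).$$
The sequence $p_r$ increases, and $np_d\sim d\sqrt n$. Thus $s\le(1-\vartheta/2)np_r$ for all $r\ge d$, once $n$ is large. For $d\le r\le n^{2/3}$, Chernoff's bound gives
$$P(|\partial F|\le s)\le\exp(-\vartheta^2np_r/8)\le\exp(-\vartheta^2rn^{1/3}/24).$$
There are at most $T^r$ sets of size $r$. A union bound yields
$$|\partial F|>s\quad\text{whenever }d\le|F|\le n^{2/3}.\tag{9}$$

*Step 3: products of many parities.* Let $G$ consist of the points $-1+2i/T$, with $i$ an integer, that lie in $[-\tau_0,\tau_0]$. For $t\in G$, consider the uniform law on the vectors in $\{\pm1\}^T$ with average $t$. Let $\omega_t$ be its density relative to the uniform law on $\{\pm1\}^T$. Parseval's identity and the standard lower bound for binomial coefficients give
$$\sum_F\hat\omega_t(F)^2=2^T\Big/\binom T{(1+t)T/2}\le(T+1)e^{T\mathcal I(\tau_0)}.\tag{10}$$
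Comparing sampling with and without replacement gives
$$|\hat\omega_t(F)-t^{|F|}|\le|F|^2/T.\tag{11}$$

Set $W_t(z)=\omega_t(\xi_1(z),\dots,\xi_T(z))$. It is nonnegative, vanishes outside $\{\bar\xi=t\}$, and has Fourier coefficients
$$\hat W_t(S)=\sum_{F:\,\partial F=S}\hat\omega_t(F)\kappa_F.$$
Let $\Delta_t(S)$ be the part of this sum with $|F|>n^{2/3}$. For such $F$ we have $p_{|F|}=1/2-o(1)$ uniformly, and so
$$P(|\partial F|\le s)\le(n+1)^s(1-p_{|F|})^n\le2^{-n}e^{o(n)}.$$
The $\kappa_F$ are orthonormal and independent of the sets $C_l$. By (10), the expectation of $\sum_{t\in G}\sum_{|S|\le s}\Delta_t(S)^2$ over the random choice is at most
$$(T+1)^2e^{T\mathcal I(\tau_0)}2^{-n}e^{o(n)}\le e^{-3cn}$$
for some $c>0$. Markov's inequality gives
$$|\Delta_t(S)|\le e^{-cn}\quad\text{for all }t\in G\text{ and }|S|\le s.\tag{12}$$

*Step 4: conical functions.* Fix a choice satisfying a), (8), (9) and (12). By additivity, it suffices to treat a function $q\ge0$ that depends only on a set $S$ of at most $s$ coordinates. Its Fourier coefficients are bounded by $Eq$ and vanish outside the subsets of $S$. Thus (9) and (12) give
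$$\Big|E[W_tq]-\sum_{|F|<d,\ \partial F\subset S}\hat\omega_t(F)E[\xi_Fq]\Big|\le2^se^{-cn}Eq.\tag{13}$$

Let $F^*$ be the union of the sets $F$ in this sum. By (8), for each $l\in F^*$, all but at most $dn^{1/4}$ elements of $C_l$ belong to $S$. If $F^*$ had $d$ distinct elements, (8) would imply
$$|S|\ge d\big[(1-\vartheta/2)\sqrt n-2dn^{1/4}\big]>s.$$
Hence $|F^*|\le d-1$. Enlarge $F^*$ to exactly $d-1$ elements.

Since $E[\xi_Fq]=0$ when $\partial F\not\subset S$, the sum in (13) equals the same sum over all $F\subset F^*$. By (11), it differs by at most $2^dd^2Eq/T$ from
$$P_q(t)=E\Big[q\prod_{l\in F^*}(1+t\xi_l)\Big].$$
Grouping by the number of positive $\xi_l$ shows that $P_q$ has the required form. Finally, $2^se^{-cn}+2^dd^2/T\le\delta$ for large $n$. ∎

**Proof of Theorem 1:**

Choose $R\in\mathcal R_d(\Gamma)$ with error at most $\varepsilon$, and put $h=R(g/\Lambda)$. Since $\|g\|\le1$, we have $\|h-g\|\le\varepsilon$. Define
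$$S_\pm=\sum_j(1\pm\beta_j/\Lambda)\varphi_j=(1\pm g/\Lambda)\sum_j\varphi_j.$$
These are nonnegative combinations of the $\varphi_j$ and are positive on $X$. By homogeneity,
$$h=\frac{\sum_i\gamma_iw_iS_+^iS_-^{d-i}}{\sum_iw_iS_+^iS_-^{d-i}}.$$
Expand both sums in the $\binom{m+d-1}d$ monomials of degree $d$ in $\varphi_1,\dots,\varphi_m$. If a monomial has coefficient $w\ge0$ in the denominator, its coefficient in the numerator lies in $[-\Gamma w,\Gamma w]$. A product of Gaussians in one variable is a multiple of a Gaussian. Each monomial with $w>0$ is therefore a Gaussian rule with consequent in $[-\Gamma,\Gamma]$. ∎

**Proof of Theorem 2:**

*Choice of the system.* Put $\tau=1/\Lambda$ and fix $\varepsilon'$ with $\varepsilon<\varepsilon'<e_{d-1}\le1$. Choose $\vartheta>0$ so small that $d(1-\vartheta)/(1+\vartheta)>d-\eta/2$. Take $\tau_0<\tau_1<\tau$ and $\delta\le1/3$, with $\delta+\tau-\tau_0$ as small as required below.

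Fix $n$ so large that Lemma A.5 applies and that $k=\lfloor(1+\vartheta)\sqrt n\rfloor$ satisfies
$$k\ge3,\qquad1/k<\eta,\qquad s/k>d-\eta/2.$$
Let $f=\Lambda\bar\xi$. By multilinearity, $|f|\le\Lambda\tau_1<1$ on all of $[-1,1]^n$. Apply Lemma A.4 with $\theta$ small enough that, for every $M$,
$$\|g\|\le1,\qquad|g(x(u,v))-f(z(u,v))|<\varepsilon'-\varepsilon.$$
Given a large $m$, take $M=\lfloor(m/T)^{1/k}/J\rfloor$. Then $g\in A_m$, it has at most $m^\eta$ inputs, and $M^s\ge m^{d-\eta}$. It remains to show that $K^*(g;\Gamma,\varepsilon)>M^s$.

*Reduction to one variable.* Suppose that a product system with $K\le M^s$ rules and consequents $\gamma_j\in[-\Gamma,\Gamma]$ is within $\varepsilon$ of $g$. Its restriction to the points $x(u,v)$ satisfies (5). With $\delta_0=\delta$ we have $Q=O(\log M)$, so (6) holds for large $M$. Let $q_j$ and $q$ be given by Lemma A.3, and set
$$P=\sum_jP_{q_j},\qquad R=\frac{\sum_j\gamma_jP_{q_j}}P.$$
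Then $R\in\mathcal R_{d-1}(\Gamma)$, and $P(t)\ge(1-\tau)^{d-1}Eq$ for $|t|\le\tau$.

For $t\in G$, multiply (7) by $W_t$ and average. Since $f=\Lambda t$ wherever $W_t\ne0$,
$$\Big|\sum_j(\gamma_j-\Lambda t)E[W_tq_j]\Big|\le\varepsilon'E[W_tq]+(\Gamma+2)\delta\big(E[W_tq]+EW_t\big).$$
Lemma A.5 gives $E[W_tq]\le2^dEq$ and $EW_t\le2^d\le2^{d+1}Eq$. It also allows us to replace each $E[W_tq_j]$ by $P_{q_j}(t)$, with total error at most $\delta Eq$. Dividing by $P(t)$, we obtain
$$|R(t)-\Lambda t|\le\varepsilon'+C\delta\qquad(t\in G),$$
where $C$ depends only on $\Lambda$, $\Gamma$ and $d$.

*Contradiction.* The derivative $R'$ is the covariance, under the normalized Bézier weights, of the control values and the logarithmic derivatives of those weights. Hence $|R'|\le\Gamma d/(1-\tau)$ on $[-\tau,\tau]$. Every point of that interval is within $\delta+\tau-\tau_0$ of $G$. Therefore
$$e_{d-1}\le\varepsilon'+C'(\delta+\tau-\tau_0),$$
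where $C'$ also depends only on $\Lambda$, $\Gamma$ and $d$. This is false when $\delta+\tau-\tau_0$ was chosen small enough.

The lower bound follows. Together with Theorem 1, it gives the stated limits. ∎

**Proof of Theorem 3:**

*Lower bounds.* Put $\rho=(1+t)/(1-t)$, and let $R\in\mathcal R_d(\Gamma)$ have error at most $\varepsilon<1$. Then $R$ is not constant. Thus $(\Gamma+R)/(\Gamma-R)$ is a ratio of two nonzero polynomials in $\rho$, each of degree at most $d$ and with nonnegative coefficients. The derivative of the logarithm of each, with respect to $\log\rho$, lies in $[0,d]$. For $t_1<t_2$ it follows that
$$\operatorname{artanh}\frac{R(t_2)}\Gamma-\operatorname{artanh}\frac{R(t_1)}\Gamma\le d\,(\operatorname{artanh}t_2-\operatorname{artanh}t_1).\tag{14}$$

Taking $t_2=-t_1=1/\Lambda$ gives
$$\operatorname{artanh}\frac{1-\varepsilon}\Gamma\le d\operatorname{artanh}\frac1\Lambda.$$
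If $d=1$, this forces $\varepsilon\ge1-\Gamma/\Lambda$. Conversely, $R(t)=\Gamma t$ has error $1-\Gamma/\Lambda$. This proves a). The lower bound in b) follows from $\operatorname{artanh}y\ge y$ for $0\le y<1$ and $\operatorname{artanh}(1/\Lambda)\le1/(\Lambda-1)$.

For c), take $t_2=1/\Lambda$ and $t_1=(1-4\varepsilon)/\Lambda$. Then $R(t_2)\ge1-\varepsilon$ and $R(t_1)\le1-3\varepsilon$. The left side of (14) is at least $\frac12\log3>\frac12$. The right side is at most $4\varepsilon d/(\Lambda-\Lambda^{-1})$.

*Upper bound.* Let $\lambda=(\Lambda-1)/(\Lambda+1)$, so that $|t|\le1/\Lambda$ corresponds to $\lambda\le\rho\le1/\lambda$. For $\ell\ge1$, put
$$U=\rho\sum_{i<\ell}(\lambda\rho)^i,\qquad V=\sum_{i<\ell}(\lambda/\rho)^i,\qquad R=\frac{U-V}{U+V},$$
with the sums starting at $i=0$. Multiplying numerator and denominator by $\rho^{\ell-1}(1-t)^{2\ell-1}$ shows that $R\in\mathcal R_{2\ell-1}(1)$. The function $R$ is odd in $t$. From
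$$1-\Lambda t=\frac{(\Lambda+1)(1-\lambda\rho)}{\rho+1},\qquad1+\Lambda t=\frac{(\Lambda+1)\rho(1-\lambda/\rho)}{\rho+1},$$
we obtain
$$R-\Lambda t=\frac{(\Lambda+1)\rho}{\rho+1}\cdot\frac{(\lambda/\rho)^\ell-(\lambda\rho)^\ell}{U+V}.$$
For $1\le\rho\le1/\lambda$ we have $U\ge\ell\rho(\lambda\rho)^{\ell-1}$. Therefore
$$|R-\Lambda t|\le\frac{(\Lambda-1)\rho}{(\rho+1)\ell}\le\frac{\Lambda-\Lambda^{-1}}{2\ell}.$$
Taking $\ell=\lceil r/2\rceil$ gives $e_r\le(\Lambda-\Lambda^{-1})/r$ for every $r\ge1$. This completes b). ∎

**Proof of Theorem 4:**

*Choice of the system.* Let $n$ be a large power of 2, and let $H$ be the Sylvester–Hadamard matrix of order $n$. For $z=(z',z'')\in[-1,1]^{2n}$, put
$$y=Hz'/\sqrt n,\qquad f(z)=\frac1{2n}\sum_{i=1}^nz''_iy_i.$$
Since $H/\sqrt n$ is orthogonal, $|f|\le1/2$. Lemma A.4 applies with $2n$ variables, $T=n^2$, $k=2$ and $\Lambda=\sqrt n/2$. By bilinearity, moving every coordinate by at most $\theta$ within the cube changes $f$ by at most $\theta$. A small absolute constant $\theta$ therefore gives a system with $O(n^2M^2)$ rules such that
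$$\|g\|\le1,\qquad|g(x(u,v))-f(z(u,v))|<\tfrac19-\tfrac1{10}.$$

Fix $\delta>0$ with $(4\Gamma+6)\delta<1/200$. Put $s=\lfloor c_0n^{1/4}\rfloor$, where $c_0>0$ satisfies $e^{2c_0^2}\le1+\delta$, and put $\delta_0=\delta2^{-s}$. Take $M=\lceil C_0n^{9/4}\rceil$.

Suppose that a product system with $K\le2^s$ rules and consequents in $[-\Gamma,\Gamma]$ is within $1/10$ of $g$. In Lemma A.3 we then have $L=O(s)$. For a large enough constant $C_0=C_0(\Gamma)$, it follows that $M\ge16Q$. The bound on $K$ in (6) is then at least $\delta4^s\ge K$. We obtain $s$-conical functions satisfying (7) with $\varepsilon'=1/9$.

*Two test laws.* Let $[y]=\max(-1,\min(y,1))$ for real $y$. Under $\nu_\pm$, let $z'$ be uniform and, given $z'$, let the $z''_i$ be independent signs with means $\pm[y_i]/2$. Let $Y$ be a subcube that fixes at most $s$ coordinates. We need three facts.

First, each conditional sign probability is at least $1/4$. Thus
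$$\nu_\pm(Y)\ge2^{-s}E1_Y\ge4^{-s}.\tag{15}$$

Second, on $Y$ write $y=y^0+y^1$, where $y^0$ is the contribution of the fixed coordinates of $z'$. Then $|y^0_i|\le s/\sqrt n$, and $y^1$ is symmetric when the free coordinates are uniform. Up to the same constant factor, $\nu_\pm(Y)$ equals
$$E\prod_i\big(1+\tfrac12\zeta_i[y^1_i\pm y^0_i]\big),$$
where the product runs over the fixed coordinates $z''_i=\zeta_i$. For $\nu_-$ we have replaced $y^1$ by $-y^1$. The function $y\mapsto\log(1+\zeta_i[y]/2)$ is 1-Lipschitz, so the ratio of the two probabilities lies between $e^{-2s^2/\sqrt n}$ and $e^{2s^2/\sqrt n}$. Hence
$$|\nu_+(Y)-\nu_-(Y)|\le\delta\nu_+(Y).\tag{16}$$

Third, $y[y]\ge|y|-1/4$, and any $s$ of the numbers $|y_i|$ add up to at most $\sqrt{sn}$. Therefore
$$\pm E_{\nu_\pm}[f\mid z',Y]\ge\frac14\Big(\frac1n\sum_i|y_i|-\frac14\Big)-\sqrt{s/n}.$$
By the central limit theorem and $Ey_i^2=1$, we have $E|y_i|\to\sqrt{2/\pi}>3/4$. The function $z'\mapsto\sum_i|y_i|/\sqrt n$ is convex and 1-Lipschitz. Convex concentration shows that $n^{-1}\sum_i|y_i|<3/4$ has probability at most $Ce^{-cn}$. By (15), its conditional probability given $Y$ also tends to 0, uniformly in $Y$. For large $n$ we conclude that
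$$\pm E_{\nu_\pm}[f\mid Y]\ge\tfrac18-o(1)\ge\tfrac19+\tfrac1{200}.\tag{17}$$

*Contradiction.* Each $q_j$ is a nonnegative combination of indicators of such subcubes. By (15), $E_{\nu_\pm}q\ge2^{-s-1}$, so $\delta_0\le2\delta E_{\nu_\pm}q$. Write $\Sigma=\sum_j\gamma_jq_j$. From (7) and (17),
$$\pm E_{\nu_\pm}\Sigma\ge\big(\tfrac1{200}-3(\Gamma+2)\delta\big)E_{\nu_\pm}q>\Gamma\delta\,E_{\nu_\pm}q.$$
But (16) gives $|E_{\nu_+}\Sigma-E_{\nu_-}\Sigma|\le\Gamma\delta E_{\nu_+}q$, a contradiction. Hence $K^*(g;\Gamma,1/10)>2^s$.

The system has at most $C_1n^{13/2}$ rules, for a constant $C_1=C_1(\Gamma)$, and $O(n^{13/4})$ inputs. Given a large $m$, choose the largest power of two $n$ with $C_1n^{13/2}\le m$. Then $g\in A_m$, it has at most $m$ inputs, and $2^s\ge\exp(cm^{1/26})$. ∎

**Verification of Remark 1:**

A partial derivative of a Gaussian system is the covariance of $\beta_j$ and $\partial_i\log\varphi_j$ under the normalized firing strengths. For the systems of Lemma A.4, it is therefore bounded by $S=3\Lambda(JM)^2$. In Theorem 2 we have $S=O(m^{2/3})$, and in Theorem 4 we have $S=O(m^{10/13})$. The system $x\mapsto g(x/S)$ on $[-S,S]^N$ has partial derivatives bounded by 1, centers bounded by $2S$ and widths in $[1,S]$. It thus belongs to $A_m$ for large $m$. Dilation changes neither $K$ nor $K^*$. ∎
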